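# Sample Size Thresholds for a Monotone Profile Likelihood in a Smooth Gaussian Random Field Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a mean zero Gaussian process on the line with squared exponential covariance is fitted to exact values of a polynomial of degree $p$. Xu and Stein found numerically that, for $x^p$ on a regular grid of $n\ge 2p+1$ points, the profile likelihood of the range parameter is increasing. We determine how far this rule extends. For $n\ge30$ we prove it for all polynomials with nonnegative coefficients. For general polynomials the required sample size is quadratic: on the regular grid, the threshold beyond which monotonicity is guaranteed is asymptotic to $\frac{3\sqrt3}{4\pi}p^2$ as $p\to\infty$. The threshold is asymptotically the same for derivatives observed at zero. The lower bound holds for every design and comes from responses whose likelihood is unbounded but has a strict local maximum. We also show that, for every $p\ge2$, one negative coefficient can restore existence of the maximum likelihood estimate at $n=2p+1$.

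**Key words.** computer experiment, profile likelihood, squared exponential covariance function, Rogers–Szegő polynomials, Krein string

**AMS subject classifications.** 62M30, 60G15, 42C05

## 1. Introduction

Emulators of deterministic computer codes are often built by treating the output as a Gaussian process [14]. For a smooth output $f$ with one input, a standard model has mean zero and covariance $\theta_0e^{-(x-y)^2/\theta}$, with scale $\theta_0$ and range $\theta$. Let $\boldsymbol z\ne0$ be the vector of $n$ exact observations and $\theta_0R(\theta)$ its covariance matrix. Maximizing over $\theta_0$ leaves, up to a constant, the profile log-likelihood $L_n$ given by
$$2L_n(\theta)=-n\log Q(\theta)-\log|R(\theta)|,\qquad Q(\theta)=\boldsymbol z^TR(\theta)^{-1}\boldsymbol z .$$
Its shape decides whether the maximum likelihood estimator (MLE) exists and where a local optimizer can stop.

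On the basis of computations, Xu and Stein [17, section 4.2.1] proposed a rule for $f(x)=x^p$ on a regular grid: $L_n$ increases on all of $(0,\infty)$ as soon as $n\ge 2p+1$. They point to a related observation reported in [8], and they use the rule to explain the failure of maximum likelihood for the Branin function, which is quadratic in one input.

The number $2p+1$ comes from the flat limit $\theta\to\infty$ (compare [2, 8]). For any $n$ distinct points and any polynomial of degree $p<n$,
$$2L_n(\theta)=n\Big(\frac{n-1}{2}-p\Big)\log\theta+\text{const}+o(1);\tag{1.1}$$
see section A.4. The growth rate in (1.1) depends on $f$ only through its degree, so one might expect the rule to hold for all polynomials. We show that it does not, and we find the correct threshold. Its constant is
$$C_*=\frac{3\sqrt3}{4\pi}\approx0.4135 .$$

The rule for $p=0$ follows from [17, Lemma A.5]. Pepelyshev [10] reports an infinite range estimate for a linear response, and Karvonen and Oates [5] prove that the estimate is infinite for constant data under Matérn-type covariances. Pramanick and Karvonen [11] prove asymptotic lower bounds on the squared exponential range estimate when the scale is fixed and $f$ lies in a reproducing kernel Hilbert space of the covariance. Nonzero polynomials lie in no such space [4]. Asymptotics for data that do come from the Gaussian process are studied in [9, 12], and possible multimodality of spatial likelihoods is an old concern [16]. We know of no earlier proof of the rule for general $p$, and of no earlier bound on the threshold for general polynomials. The scale $n\asymp p^2$ is familiar from polynomials bounded at equally spaced points [3], but here the obstruction is present for every design.

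Section 2 treats the regular grid. There we establish the rule of Xu and Stein for $n\ge30$ and show that $(C_*+o(1))p^2$ points suffice for all polynomials. Section 3 treats derivatives at zero and deduces the matching lower bound for all designs. Section 4 lists what remains open. The proofs are collected in the appendix.

## 2. Regularly spaced observations

For any observation scheme,
$$\frac{2\theta}{n}L_n'(\theta)=T-\Lambda,\qquad T=-\frac\theta n\frac{d}{d\theta}\log|R|,\qquad \Lambda=\theta\frac{d}{d\theta}\log Q .\tag{2.1}$$
Only $\Lambda$ depends on $f$. For $p<n$, write $\Lambda_{n,p}$ for its maximum over nonzero polynomials of degree at most $p$.

In this section $\boldsymbol z=(f(\frac1n),\dots,f(1))^T$. Put
$$\varepsilon=\frac{2}{\theta n^2},\quad w=e^{-\varepsilon/2},\quad q=w^2,\quad \varphi(s)=\frac{s}{e^s-1},\quad\varphi_j=\varphi(j\varepsilon).$$
Then $R_{ij}=w^{(i-j)^2}$ and $|R|=\prod_{j=1}^{n-1}(1-q^j)^{n-j}$ by [9], so
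$$T=\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\varphi_j .$$

**Theorem 2.1.** *Let $f\ne0$ be a polynomial of degree $p$ with nonnegative coefficients. If $n\ge\max(2p+1,30)$, then $L_n'(\theta)>0$ for all $\theta>0$. In particular, the MLE does not exist.*

*Proof.* See section A.1. ∎

To handle coefficients of both signs we pass to the frequency domain. Set
$$\xi=\sin^2\frac\omega2,\qquad u_j=\frac{(2j-1)\varepsilon}{4},\qquad c(u)=\operatorname{sech}^2u,\qquad\beta(u)=-uc'(u).$$
By the Jacobi triple product [1], the spectral density is
$$\mu(\omega)=\sum_{k\in\mathbb Z}w^{k^2}e^{ik\omega}=\prod_{j\ge1}(1-q^j)|1+w^{2j-1}e^{i\omega}|^2=\mu(0)\prod_{j\ge1}\big(1-c(u_j)\xi\big).\tag{2.2}$$
Let $\mathcal V$ be the span of $e^{i(j-(n+1)/2)\omega}$, $1\le j\le n$, in $L^2((-\pi,\pi),\mu\,d\omega/2\pi)$. Associate with $\boldsymbol z$ the element $P\in\mathcal V$ with coefficient vector $R^{-1}\boldsymbol z$. Then $Q=\|P\|^2$, and differentiating $R^{-1}$ gives $\Lambda Q=\langle(\varepsilon\partial_\varepsilon\log\mu)P,P\rangle$. Thus
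$$\Lambda=V+\frac{\langle\xi W(\xi)P,P\rangle}{\|P\|^2},\qquad W(\xi)=\sum_{j\ge1}\frac{\beta(u_j)}{1-c(u_j)\xi},\tag{2.3}$$
where $V=\varepsilon\partial_\varepsilon\log\mu(0)$. We have $-\frac12\le V\le0$, because $\mu(0)$ decreases in $\varepsilon$ while, by Poisson summation, $\sqrt\varepsilon\,\mu(0)$ increases.

Polynomials of degree at most $p$ correspond to a subspace $H_p\subset\mathcal V$. Its orthogonal complement consists of the elements with a zero of order at least $p+1$ at $\omega=0$. All our forms are real symmetric in $\boldsymbol z$, so allowing complex coefficients does not change their maxima.

For $0<t<\infty$ define
$$\sigma=1-e^{-t},\qquad\rho=\sqrt\sigma,\qquad v=\operatorname{artanh}\rho,\qquad\kappa=\frac{t}{\rho v}.$$
At $t=0$ and $t=\infty$, expressions in these quantities are defined by continuity. In particular, $\kappa=1$ at $t=0$ and $\kappa=2$ at $t=\infty$.

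**Proposition 2.2.** *Let $n\to\infty$ with $p^2/n\to\gamma\in(0,\infty)$ and $n\varepsilon\to t\in[0,\infty]$. Let $G_n\ge0$ be continuous functions converging uniformly to $G$ on $[0,1]$. Then*
$$\frac1{1-q^n}\max_{P\in H_p,\ \|P\|=1}\langle\xi G_n(\xi)P,P\rangle$$
*converges to the largest eigenvalue of the compression to $L^2(0,\gamma\kappa/4)$ of the Fourier multiplier on $L^2(\mathbb R)$ with symbol*
$$\frac1{1+k^2}\,G\Big(\frac{\sigma}{1+k^2}\Big).\tag{2.4}$$

*Proof.* See section A.2. ∎

Up to subsequences, the proposition covers every way in which the range can vary with $n$. Comparing its limit with $T$ shows that long ranges ($t=0$) are the worst case.

**Theorem 2.3.** *For each $\delta>0$ the following holds for all sufficiently large $n$. If $n\ge(C_*+\delta)p^2$, then $L_n'(\theta)>0$ for all $\theta>0$ and all nonzero polynomials of degree at most $p$.*

*Proof.* See section A.3. ∎

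Some regularity of the design is needed here. Suppose a design has a unique closest pair $x_i,x_j$, and $f$ is linear with its zero between them. As $\theta\to0$,
$$Q=\boldsymbol z^T\boldsymbol z-2z_iz_jR_{ij}+o(R_{ij}),\qquad\log|R|=O(R_{ij}^2).$$
Hence $L_n(\theta)<L_n(0+)$ for small $\theta$, however large $n$ is.

## 3. Derivatives at zero

Now take $\boldsymbol z=(f(0),f'(0),\dots,f^{(n-1)}(0))^T$. This scheme describes the flat limit of every design, which is why it gives a lower bound for all of them. Let $\lambda(b)$ be the largest eigenvalue of the kernel $\frac12e^{-|\tau-\tau'|}$ on $L^2(0,b)$.

**Proposition 3.1.** *Let $p<n$.*

(a) *For derivatives at zero, $T=(n-1)/2$, and $\Lambda_{n,p}$ is a number $\Lambda^0_{n,p}$ independent of $\theta$.*

(b) *For function values at any $n$ distinct points, $T\to(n-1)/2$ and $\Lambda_{n,p}\to\Lambda^0_{n,p}$ as $\theta\to\infty$.*

(c) *If $n\to\infty$ and $p^2/n\to\gamma\in(0,\infty)$, then $\Lambda^0_{n,p}/n\to2\lambda(\gamma/4)$.*

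*Proof.* See section A.4. ∎

The critical value of $\gamma$ therefore solves $\lambda(\gamma/4)=\frac14$. By Lemma A.4 it is $1/C_*$. In particular, Theorem 2.3 also holds for derivatives at zero.

**Theorem 3.2.** *For each $\delta\in(0,C_*)$ the following holds for all sufficiently large $n$. Suppose*
$$2p+2\le n\le(C_*-\delta)p^2,$$
*and let the observations be either derivatives at zero or function values at any $n$ distinct points. Then there is a polynomial of degree $p$ for which $L_n$ has a strict local maximum in $(0,\infty)$, although $L_n(\theta)\to\infty$ as $\theta\to\infty$.*

*Proof.* See section A.5. ∎

The upper and lower bounds together give the threshold.

**Corollary 3.3.** *Let $n_*(p)$ be the least integer exceeding $p$ such that $L_n$ is increasing for every $n\ge n_*(p)$ and every nonzero polynomial of degree at most $p$. For the regular grid and for derivatives at zero, $n_*(p)/p^2\to C_*$ as $p\to\infty$.*

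At the critical sample size of Xu and Stein, even nonexistence of the MLE depends on the signs of the coefficients.

**Proposition 3.4.** *Let $p\ge2$, and observe $f(x)=x^p-Ax^{p-2}$ at any $n=2p+1$ distinct points. For all sufficiently large $A$, the function $L_n$ attains its supremum in $(0,\infty)$.*

*Proof.* See section A.6. ∎

## 4. Conclusions

The rule $n\ge2p+1$ reflects the positivity of monomials as well as their degree. For general polynomials of high degree, the likelihood is unbounded from $n=2p+2$ onward, yet it can have a local maximum until $n$ is about $0.41p^2$. In this window a local optimizer can return a finite estimate, even in exact arithmetic, although no MLE exists. Asymptotically, no design closes the window earlier than the regular grid.

Theorem 2.1 leaves the rule of Xu and Stein unproved for the finitely many pairs with $p\ge1$ and $2p+1\le n\le29$. Our threshold is a worst-case statement, and the polynomials in Theorem 3.2 depend on $n$ and on the design. We have not treated an estimated mean, a nugget, or several inputs.

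## Appendix A. Proofs of statements in sections 2 and 3

We begin with five lemmas. The first two are used for Theorem 2.1. Let
$$N_k=\prod_{j=1}^k(1-q^j),\qquad\Phi_k(\zeta)=\sum_{j=0}^k\frac{N_k}{N_jN_{k-j}}(-w)^{k-j}\zeta^j .$$
These are the Rogers–Szegő polynomials. They are orthogonal for $\mu$ with squared norms $N_k$ [15, section 1.6], which is equivalent to the Cholesky factorization in [9]. We use the standard identities
$$\sum_{k\ge0}\frac{\Phi_ks^k}{N_k}=\exp\sum_{m\ge1}\frac{\zeta^m+(-w)^m}{m(1-q^m)}s^m,\tag{A.1}$$
$$\Phi_{k+1}=(\zeta-w)\Phi_k+w\zeta(1-q^k)\Phi_{k-1},\tag{A.2}$$
$$\Phi_k(q\zeta)=\Phi_k-(1-q^k)\zeta\Phi_{k-1},\qquad\Phi_{k+1}=\zeta\Phi_k+(-w)^{k+1}\zeta^k\Phi_k(1/\zeta).\tag{A.3}$$
Identities (A.1) and (A.2) also hold with $w$ and $q$ as independent variables.

Put $\zeta=e^y$, and let primes on these functions denote $d/dy$. Write $F\succeq G$ if $F-G$ has nonnegative Taylor coefficients at $y=0$. Define
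$$\Psi_k=\Phi_k'-k\Phi_k=-w\,\partial_w\Phi_k,$$
where $\partial_w$ holds $q$ fixed.

**Lemma A.1.** *For $k\ge1$,*

(a) $\Phi_k\succeq(1-w^k)\zeta\Phi_{k-1}\succeq0$;

(b) $\Phi_k'\succeq k\zeta\Phi_{k-1}$;

(c) $\Psi_k\succeq0$;

(d) $\Psi_k\succeq w(1-w)\Phi_{k-1}$ *if $w\le\frac12$.*

*Proof.* (a) By (A.2), $\Phi_k\succeq0$. Put $E_k^\pm=\pm\{(1\pm w^k)\zeta\Phi_{k-1}-\Phi_k\}$. Then $E_1^\pm=w(\zeta\pm1)$ and
$$E_{k+1}^\pm=w^{k+1}(\zeta-1)\Phi_k+w(1\pm w^k)E_k^\mp .$$
Hence $E_k^\pm\succeq0$ by induction.

(b) Put $Y=y+\varepsilon/2$ and $h_k(Y)=\zeta^{-k/2}\Phi_k$. Since
$$h_{k+1}=2\sqrt w\sinh(Y/2)\,h_k+w(1-q^k)h_{k-1},$$
each $h_k$ has nonnegative Taylor coefficients in $Y$. Let $r=h_k''-(k/2)^2h_k=\zeta^{-k/2}\Psi_k'$. Applying $-w\partial_w\partial_y$ to (A.1) gives
$$r=\sum_{l=2}^k\frac{N_k}{N_{k-l}}w^{l/2}h_{k-l}\sum_{m=1}^{l-1}\frac{(-1)^{m-1}e^{(l/2-m)Y}}{(1-q^m)(1-q^{l-m})}.$$

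Consider the $j$th derivative of the inner sum at $Y=0$. By the symmetry $m\mapsto l-m$, it vanishes if $j+l$ is odd. Otherwise it is twice the sum over $m\le l/2$, with any middle term halved. That sum alternates, starts with a nonnegative term, and has terms decreasing in absolute value. So $r$ has nonnegative Taylor coefficients in $Y$. In particular, $\Psi_k'\succeq0$.

Two integrations by parts and the first identity in (A.3) give
$$\zeta^{k/2}\int_{-\varepsilon/2}^{\varepsilon/2}\sinh\Big(\frac k2\Big(s+\frac\varepsilon2\Big)\Big)r(y+s)\,ds=\sinh\Big(\frac{k\varepsilon}2\Big)\big(\Phi_k'-k\zeta\Phi_{k-1}\big).$$
The weight in the integral is nonnegative and increasing, so all its moments are nonnegative. The left side is therefore $\succeq0$.

(c) Only the constant term remains to be checked. At $y=0$, the second identity in (A.3) gives
$$\Phi_{k+1}'-(k+1)\Phi_k=\big(1-(-w)^{k+1}\big)\Psi_k,$$
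and the left side is nonnegative by (b).

(d) We have $\Psi_1=w$. For $k\ge2$, (A.1) gives
$$\Psi_k=\sum_{m=1}^k(-1)^{m-1}F_m,\qquad F_m=\frac{w^mN_k\Phi_{k-m}}{(1-q^m)N_{k-m}}.$$
By (a), $F_{m+1}\preceq w(1+w)\frac{1-q^m}{1-q^{m+1}}F_m\preceq F_m$. Hence
$$\Psi_k\succeq F_1-F_2\succeq\frac{1-w}{1+q}F_1\succeq w(1-w)\Phi_{k-1}.\qquad∎$$

Let $f\ne0$ have degree $p$ and nonnegative coefficients. Write $f((j+1)/n)=\sum_{a=0}^pf_aj^a$, so that $f_a\ge0$ and $f_0>0$. Define $[G]=\sum_af_aG^{(a)}(0)$. For $G\succeq0$ we have $[G]\ge0$ and $[yG']\le p[G]$. Since $[\zeta^j]=z_{j+1}$, orthogonality gives
$$Q=\sum_{k=0}^{n-1}g_k^2,\qquad g_k=N_k^{-1/2}[\Phi_k]>0 .$$
Define
$$\Lambda_k=-\varepsilon\partial_\varepsilon\log g_k^2,\qquad S_k=\sum_{j=1}^k\varphi_j,\qquad\pi_k=\frac{[(\zeta-1)\Phi_{k-1}]}{[\Phi_k]}.$$
Set $\eta=0$ if $w\le0.47$, and $\eta=1-w$ otherwise.

**Lemma A.2.** *For $k\ge1$,*
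$$0\le\pi_k\le\min(1,p/k),\qquad\Lambda_k\le S_k\{\pi_k+\eta(1-\pi_k)\}.$$
*For $k\ge2$, $\ g_{k-2}^2/g_k^2\le(1-\pi_k)^2\,k/(k-1)$.*

*Proof.* The bound $\pi_k\le1$ follows from (A.2). The bound $\pi_k\le p/k$ follows from
$$k(\zeta-1)\Phi_{k-1}\preceq ky\zeta\Phi_{k-1}\preceq y\Phi_k'.$$

By (A.2) and Lemma A.1(a),
$$\Phi_k-(\zeta-1)\Phi_{k-1}\succeq(1-w^{k-1})(1+w^k)\Phi_{k-2}.$$
Hence $g_{k-2}^2/g_k^2\le(1-\pi_k)^2\tanh(k\varepsilon/4)/\tanh((k-1)\varepsilon/4)$. Concavity of $\tanh$ gives the last assertion.

To bound $\Lambda_k$, write $2\varepsilon\partial_\varepsilon\Phi_k=\Theta_k+\varepsilon\Psi_k$, where $\Theta_k$ is the part that comes from differentiating $q$. Then $\Theta_0=\Theta_1=0$ and
$$\Theta_{k+1}=(\zeta-w)\Theta_k+w\zeta(1-q^k)(\Theta_{k-1}+2\varphi_k\Phi_{k-1}).$$
We claim that $\Theta_k\succeq S_k\{\Phi_k-(\zeta-w)\Phi_{k-1}\}$. This is immediate for $k=1,2$. Because $\varphi_j/q^j$ increases in $j$, we have $S_k(1-q^{k-1})\ge S_{k-1}(1-q^k)$. The claim for $k-1$ and $k$, with (A.2), therefore gives
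$$\Theta_{k+1}\succeq(S_{k-1}+2\varphi_k)\,w\zeta(1-q^k)\Phi_{k-1}.$$
Since $S_{k-1}+2\varphi_k\ge S_{k+1}$, the claim follows. Consequently
$$\Lambda_k=S_k-\frac{[\Theta_k+\varepsilon\Psi_k]}{[\Phi_k]}\le S_k\pi_k+\frac{[(1-w)S_k\Phi_{k-1}-\varepsilon\Psi_k]}{[\Phi_k]}.$$

If $w\le0.47$, then $S_k\le\varepsilon q/(1-q)^3\le\varepsilon w$, and the last term is nonpositive by Lemma A.1(d).

For any $w$ we have $(1-w)S_k\le\varepsilon k$, so parts (c) and (b) give
$$\varepsilon\Psi_k\succeq(1-w)S_k\Psi_k/k\succeq(1-w)S_k(\zeta\Phi_{k-1}-\Phi_k).$$
The last term is then at most $(1-w)S_k(1-\pi_k)$. ∎

The next identity is the source of the scale $p^2$. Its proof is an integration by parts of the kind used to derive Freud's equations for orthogonal polynomials.

**Lemma A.3.** *For $0\le j<n$, let $e_j$ be a unit vector in $H_j\ominus H_{j-1}$, where $H_{-1}=\{0\}$. Then*
$$\langle(2n\xi+U)e_j,e_j\rangle=2j+1,\qquad U=-\frac{\mu'(\omega)}{\mu(\omega)}\sin\omega=2\xi\sum_{l\ge1}\frac{c(u_l)(1-\xi)}{1-c(u_l)\xi}.$$

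*Proof.* The operator $\mathcal AP=\sin\omega\,\frac{dP}{d\omega}-\frac{n-1}2\cos\omega\,P$ maps $\mathcal V$ into itself. The function $e_j$ vanishes to order $j$ at zero. So $\mathcal Ae_j-(j-\frac{n-1}2)e_j$ vanishes to order at least $j+1$, and it is orthogonal to $e_j$. Integration by parts now gives
$$2j-n+1=2\operatorname{Re}\langle\mathcal Ae_j,e_j\rangle=\langle(U-n\cos\omega)e_j,e_j\rangle .$$
Adding $n$ to both sides completes the proof. ∎

**Lemma A.4.** *Let $a_0=\pi/(3\sqrt3)=1/(4C_*)$. The function $\lambda$ is continuous and strictly increasing, and $\lambda(a_0)=\frac14$. Moreover:*

(a) *there is $\alpha\in[0,1]$ with $4\lambda(a_0s)\le1-\alpha+\alpha s$ for all $s>0$;*

(b) *$\lambda(aM)<M/(1+M)$ for $0<a<\pi/2$ and $0<M\le1$.*

*Proof.* The positive eigenfunction is $\cos k(\tau-b/2)$, where $k\tan(kb/2)=1$, and its eigenvalue is $1/(1+k^2)$. Thus
$$\lambda=\sin^2\vartheta\quad\text{when}\quad b=2\vartheta\tan\vartheta,\qquad 0<\vartheta<\pi/2 .$$
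The value $\vartheta=\pi/6$ gives $\lambda(a_0)=\frac14$.

The derivative $d\lambda/db=\cos^2\vartheta/(1+2\vartheta/\sin2\vartheta)$ is positive and decreasing, and $\lambda(0+)=0$. So the tangent at $a_0$ gives (a). For (b), $\lambda(b)=M/(1+M)$ at $b=2\sqrt M\arctan\sqrt M\ge\pi M/2$. ∎

**Lemma A.5.** *Let $0<t<\infty$, $M=M(u)=\sqrt{1-\sigma c(u)}$, and $D(t)=2\int_0^1(1-s)\varphi(ts)\,ds$. With all integrals over $0<u<\infty$,*
$$\int\frac cM=\frac v\rho,\quad\int\Big(\frac1M-1\Big)=\frac t2,\quad\sigma\int\frac\beta M=2\rho v-t,\quad\sigma\int\frac\beta{M^2}=\arcsin^2\rho .\tag{A.4}$$
*Furthermore,*
$$\frac{\arcsin^2\rho}{t}\le D(t),\qquad2-\kappa\le D(t).\tag{A.5}$$

*Proof.* The first two integrals follow from the substitutions $\tanh u$ and $\sinh u$. By parts, the third equals $2\int(1-M)$, and $1-M=\sigma c/M-(1/M-1)$. The fourth equals $-\int\log(1-\sigma c)$, whose derivative in $\sigma$ is $\arcsin\rho/(\rho\sqrt{1-\sigma})$.

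*First inequality.* Put $\vartheta=\arcsin\rho$, so that $t=-2\log\cos\vartheta$. Both $t\vartheta^2$ and $t^2D$ vanish at $t=0$, together with their first derivatives. Their second derivatives in $t$ are
$$2\vartheta\cot\vartheta+\frac t2\cot^2\vartheta\Big(1-\frac{\vartheta}{\sin\vartheta\cos\vartheta}\Big)\qquad\text{and}\qquad2\varphi(t)=2t\cot^2\vartheta .$$
It therefore suffices to show that
$$t\ge\frac{4\vartheta\sin^2\vartheta}{3\sin\vartheta\cos\vartheta+\vartheta}.$$
Both sides vanish at $\vartheta=0$. Comparing their derivatives in $\vartheta$ reduces the claim to $3(\sin\vartheta/\vartheta)^2+\sec^2\vartheta\ge4$. This follows from $(\sin\vartheta/\vartheta)^2\ge1-\vartheta^2/3$ and $\sec^2\vartheta\ge1+\vartheta^2$.

*Second inequality, $t\ge4$.* Since $\rho v\le v\le t/2+\log2$, we have $2-\kappa\le2.78/(t+1.38)$. Also
$$t^2D\ge2\int_0^\infty(t-s)\varphi(s)\,ds=\frac{\pi^2t}{3}-4\sum_{j\ge1}j^{-3}\ge3.28\,t-4.81 .$$
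The claim follows because $(3.28t-4.81)(t+1.38)>2.78t^2$ for $t\ge4$.

*Second inequality, $t\le4$.* Put $b=t/6\le\frac23$ and $F=\frac12\{1+(1+b)^{-2}\}$. The partial fraction expansion of $\varphi$ gives $\varphi(s)\ge1-s/2+s^2/12-s^4/720$. Hence
$$D\ge1-b+\frac{b^2}2-0.12\,b^4\ge\frac1{1+b+b^2/2}=2-\frac1F .$$
It remains to show that $v\le tF/\rho$. Both sides vanish at $t=0$. Their derivatives in $t$ are $1/(2\rho)$ and $(F+t\,dF/dt-\varphi(t) F/2)/\rho$. The required comparison of these derivatives is equivalent to
$$\frac{1-b}{\varphi(t)}\ge1+2b+1.5\,b^2+0.5\,b^3 .$$
Since $1/\varphi(t)\ge1+3b+6b^2+9b^3+10.8b^4$, the left side minus the right side is at least $b^2(1.5+2.5b+1.8b^2-10.8b^3)$. This is nonnegative for $b\le\frac23$. ∎

### A.1. Proof of Theorem 2.1

Put $m=(n-1)/2$, $S=S_{n-1}$, $u=T/S-\frac12$, and $\bar\pi_k=\min(1,m/k)$. Since $p\le m$, Lemma A.2 gives $\pi_k\le\bar\pi_k$.

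Let $d_j=\varphi_j-\varphi_{j+1}$ for $j\le n-2$, and let $d_{n-1}=\varphi_{n-1}$. Because $\varphi(s)e^{s/2}$ decreases, $d_j\ge\eta\varphi_j$. Because $\varphi$ is convex and decreasing, $d_1\ge\dots\ge d_{n-2}>0$. Summation by parts gives
$$S_k=\sum_jd_j\min(j,k),\quad T=\sum_jd_j\Big(j-\frac{j(j+1)}{2n}\Big),\quad uS=\sum_jd_j\frac{j(n-1-j)}{2n}.$$
In particular, $0<u<\frac12$.

We twice use the following fact. If a sequence sums to zero and changes sign once, from negative to positive, then its sum against a decreasing sequence is nonpositive.

*Step 1: two bounds in terms of $u$.* We show that
$$S_k\bar\pi_k-T\le1.07\,uS\quad(1\le k\le n-1),\qquad S_k\bar\pi_k-T\le-0.89\,uS\quad(k=n-2,\,n-1).\tag{A.6}$$
We have $\bar\pi_k\min(j,k)\le\min(j,m)$. So, with $l=\min(j,n-1-j)$, the coefficient of $d_j$ in $S_k\bar\pi_k-T$ is at most
$$\frac{l(l+1)}{2n}\le\Big(1+\frac1m\Big)\frac{j(n-1-j)}{2n}.$$
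This proves the first bound, since $n\ge30$.

For $k=n-1$, the left side of (A.6) equals $-uS$. For $k=n-2$, it exceeds $-uS$ by $\sum_{j\le n-2}jd_j/(2(n-2))$. This excess is at most $3uS/(n-2)$, by the fact above applied to $j(3j-2n+3)$, $1\le j\le n-2$. The second bound follows.

*Step 2: control of $\eta$.* We have $\sum_{j<n}j\varphi_j=nS(\frac12-u)$. Moreover,
$$S\ge\eta\sum_{j<n}j\varphi_j,\qquad uS\ge\frac\eta{2n}\sum_{j<n}\varphi_j\,j(n-1-j)\ge\frac{\eta(n-2)}{6n}\sum_{j<n}j\varphi_j,$$
where the last step uses the sequence $j(3j-2n+1)$. Thus
$$\eta\big(\tfrac12-u\big)\le\min\big(\tfrac1{30},\tfrac{3u}{14}\big).$$
Use the second entry for $u\le0.2$ and the first for $0.2\le u\le0.36$. This gives $\eta\le0.75u$ whenever $u\le0.36$.

Put $B=\min(\frac12-u,\ 1.07u+\eta/2)$. If $u\le0.36$, then $B\le\min(1.45u,0.3)$. If $u>0.36$, then $B<0.14$, and $\eta<0.53$ by definition. In both cases,
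$$\eta/2+0.35B<0.89u,\qquad\eta+1.4B<\tfrac12+u .\tag{A.7}$$

*Step 3: summation.* Define
$$A_k=g_k^{-2}\sum_{\substack{0\le j\le k\\ k-j\text{ even}}}(\Lambda_j-T)g_j^2 .$$
We prove by induction that $A_k\le1.35BS$ for $k\le n-1$. First, $A_0=-T$ and $A_1\le S_1-T\le BS$. If the bound holds for $k-2$, then Lemma A.2 gives $A_k\le\psi_k(\pi_k)$, where
$$\psi_k(s)=S_k\{s+\eta(1-s)\}-T+1.35BS\,\frac k{k-1}(1-s)^2 .$$
This function is convex, so it suffices to examine $s=0$ and $s=\bar\pi_k$.

By (A.7), $\psi_k(0)<BS(1.35\frac k{k-1}-1.4)$. The right side is at most $1.3BS$ for $k\ge2$, and it is nonpositive for $k\ge28$.

At the other endpoint, $1-\bar\pi_k\le\frac12$ and
$$\frac k{k-1}(1-\bar\pi_k)^2\le\frac{n-1}{4(n-2)}\le0.259 .$$
So (A.6) and $S_k\le S$ give $\psi_k(\bar\pi_k)\le BS+0.35BS$. This completes the induction.

For $k=n-2$ and $k=n-1$, (A.6) and (A.7) also give
$$\psi_k(\bar\pi_k)\le S(-0.89u+\eta/2+0.35B)<0 .$$
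Hence $A_{n-2}$ and $A_{n-1}$ are negative, and
$$Q(\Lambda-T)=g_{n-2}^2A_{n-2}+g_{n-1}^2A_{n-1}<0.$$
The theorem follows from (2.1). ∎

### A.2. Proof of Proposition 2.2

We use Kasahara's continuity theorem for Krein strings [6, 7] in the following form. Let $\ell\ge0$ be nondecreasing and right continuous on $[0,1)$, with $\ell(0-)=0$. The string of length one with mass function $\ell$, tied at its right end, has characteristic function $\Gamma_\ell$ given by
$$\frac1{\Gamma_\ell(s)}=\inf\Big\{\int_0^1Y'^2\,dy+s\int_{[0,1)}Y^2\,d\ell:\ Y(0)=1,\ Y(1)=0\Big\},\qquad s>0 .$$
*If $\Gamma_{\ell_n}(s)\to\Gamma_\ell(s)$ for every $s>0$, then $\ell_n\to\ell$ at every continuity point of $\ell$.*

The spaces $\mathcal V$ and $H_p$ split into even and odd functions of $\omega$, and multiplication by a function of $\xi$ preserves parity. It is therefore enough to prove the limit for each parity separately.

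Fix a parity. That part of $\mathcal V$ is spanned by $\chi,\chi\xi,\dots,\chi\xi^{N-1}$ for some $N$, where $\chi$ is one of $1$, $\sin\omega$, $\cos\frac\omega2$, $\sin\frac\omega2$. Let $O_0,O_1,\dots$ be the orthonormalization of the infinite sequence $\chi\xi^j$. Put $\sigma_n=1-q^n$, and let $K_n$ be multiplication by $\xi/\sigma_n$. It is tridiagonal in the basis $(O_j)$.

*Step 1: the entries near index $N$.* For the four choices of $\chi$, the $O_j$ are multiples of the real and imaginary parts of $e^{-ik\omega/2}\Phi_k(e^{i\omega})$. Scale these parts to have leading terms $\cos\frac{k\omega}2$ and $\sin\frac{k\omega}2$. Since $\Phi_k(0)=(-w)^k$, their squared norms are then $N_k/\{2(1\pm(-w)^k)\}$.

Multiplication by $2\sin\frac\omega2$ sends a real part of index $k$ to a combination of the imaginary parts of indices $k\pm1$, and conversely. In the normalized basis, the squared coefficient linking $k$ and $k+1$ is a ratio of the squared norms above, namely $(1\pm w^k)(1\mp w^{k+1})$.

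For $k=n+O(1)$ this equals $\sigma_n(1+o(1))$, uniformly in $\varepsilon$. Hence, at any fixed distance from index $N$, the diagonal entries of $K_n$ tend to $\frac12$ and the neighboring entries tend to $\frac14$.

*Step 2: a string.* Let $P_{N-1},\dots,P_0$ be the orthonormalization of $\chi\xi^{N-1},\dots,\chi$, in that order. The part of $H_p$ with our parity is spanned by an initial segment $P_0,\dots,P_{r-1}$.

Put $\upsilon_j=\langle P_j,O_{N-1}\rangle$. The function $\xi P_j$ equals $\upsilon_j$ times a fixed multiple of $\chi\xi^N$, plus a combination of $P_{j+1},\dots,P_{N-1}$. Since $K_n$ is positive definite, $\upsilon_j\ne0$, and
$$\langle K_nP_j,P_l\rangle=\upsilon_j\upsilon_l\,\ell^{(\min(j,l))}$$
for certain numbers $\ell^{(j)}$. Positivity of the principal minors of orders one and two shows that $0<\ell^{(0)}<\dots<\ell^{(N-1)}$.

Divide $[0,1)$ into consecutive intervals $I_j$ of lengths $\upsilon_j^2$, and let $\ell_n=\ell^{(j)}$ on $I_j$. Embed our space isometrically in $L^2(0,1)\oplus l^2$ by sending $P_j$ to $\mathbf 1_{I_j}/\upsilon_j$ and sending $O_N,O_{N+1},\dots$ to the unit vectors of $l^2$. Extend $K_n$ by zero on the orthogonal complement of the image. Then $O_{N-1}$ becomes the constant $1$, and the block of $K_n$ on $L^2(0,1)$ is the integral operator $J_n$ with kernel $\ell_n(\min(y,y'))$.

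Writing $Y(y)=\int_y^1g$ in the variational formula shows that
$$\Gamma_{\ell_n}(s)=\langle(I+sJ_n)^{-1}1,1\rangle .$$
By Step 1, the moments $\langle J_n^k1,1\rangle$ converge to those of the semicircle law on $[0,1]$. Therefore
$$\Gamma_{\ell_n}(s)\to\frac4{(1+\sqrt{1+s})^2}.$$
This limit is the characteristic function of $\ell(y)=1/(4(1-y))$. Indeed, the minimizer is $Y=(1-y)^\nu$ with $\nu=(1+\sqrt{1+s})/2$, and the minimum is $\nu+s/4=\nu^2$. Kasahara's theorem now gives
$$\ell_n(y)\to\frac1{4(1-y)},\qquad0<y<1 .$$

*Step 3: the limiting operator.* Substitute $y=1-e^{-2\tau}$ to identify $L^2(0,1)$ unitarily with $L^2(0,\infty)$. The limiting kernel becomes $\frac12e^{-|\tau-\tau'|}$, and the constant $1$ becomes $\sqrt2e^{-\tau}$.

Let $K$ be convolution with $\frac12e^{-|\tau|}$ on $L^2(\mathbb R)$. Its symbol is $1/(1+k^2)$. The Laguerre functions with Fourier transforms
$$\frac{\sqrt2}{1+ik}\Big(\frac{1-ik}{1+ik}\Big)^j,\qquad j\in\mathbb Z,$$
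form an orthonormal basis in which $K$ is tridiagonal with entries $\frac14,\frac12,\frac14$. The function with $j=0$ is $\sqrt2e^{-\tau}\mathbf 1_{\tau>0}$, and those with $j<0$ span $L^2(-\infty,0)$.

Identify the unit vectors of $l^2$ with the functions of index $-1,-2,\dots$. By Steps 1 and 2 and bounded convergence, $K_ng\to Kg$ for these functions and for bounded $g$ with compact support in $[0,\infty)$. Such functions span a dense subspace, and $K$ is bounded. Hence $F(K_n)\to F(K)$ strongly for every bounded continuous $F$ [13, Theorems VIII.20 and VIII.25]. Also $0\le\sigma_nK_n\le I$, so $G_n(\sigma_nK_n)\to G(\sigma K)$ strongly.

Fix $b>0$, and let $\Pi_b$ be the projection onto $L^2(0,b)$. Write $K_n^{1/2}=F(K_n)(I+K_n)$ with $F(x)=\sqrt x/(1+x)$. This shows that $K_n^{1/2}\Pi_bg\to K^{1/2}\Pi_bg$ for bounded $g$. The squared Hilbert–Schmidt norm of $K_n^{1/2}\Pi_b$ is $\int_0^{1-e^{-2b}}\ell_n$, which converges to that of $K^{1/2}\Pi_b$. So the convergence holds in Hilbert–Schmidt norm, and
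$$\Pi_bK_nG_n(\sigma_nK_n)\Pi_b\to\Pi_bKG(\sigma K)\Pi_b\quad\text{in trace norm}.\tag{A.8}$$
The trace of the limit is $b/2\pi$ times the integral of (2.4).

*Step 4: the length of the interval.* Define $b_n$ by $1-e^{-2b_n}=\sum_{j<r}\upsilon_j^2$. With $b=b_n$, the left side of (A.8) is the compression of $\xi G_n(\xi)/\sigma_n$ to our part of $H_p$, extended by zero. The trace and the largest eigenvalue of the left side of (A.8) are nondecreasing in $b$, and their limits are continuous in $b$. It therefore suffices to show that $b_n\to\gamma\kappa/4$. We do so by applying (A.8) to a choice of $G_n$ whose trace at $b_n$ is known.

If $t<\infty$, then $\varepsilon\to0$. Take $G_n=\varepsilon(2n+U/\xi)$. Riemann sums give the uniform limit
$$G(\xi)=2t+4\int_0^\infty\Big(1-\frac{1-c}{1-c\xi}\Big)du .$$
By (A.4), the limiting trace at a fixed $b$ is
$$\frac b2\Big\{2t+4\int_0^\infty\Big(1-\frac{1-c}M\Big)du\Big\}=\frac{2bv}\rho .$$
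By Lemma A.3, the trace at $b_n$ is $(\varepsilon/\sigma_n)\sum(2j+1)$, summed over the $j\le p$ of one parity. This tends to $\gamma t/(2\sigma)$. Monotonicity in $b$ forces $b_n\to\gamma t/(4\rho v)=\gamma\kappa/4$.

If $t=\infty$, take $G_n=2+U/(n\xi)$. Since $0\le U/\xi\le2\sum_jc(u_j)\le8/\varepsilon$, we have $G=2$. The limiting trace at $b$ is $b$, while the trace at $b_n$ tends to $\gamma/2$. Thus $b_n\to\gamma/2=\gamma\kappa/4$. ∎

### A.3. Proof of Theorem 2.3

Suppose the theorem fails. Then $\Lambda_{n,p}\ge T$ along a sequence of triples $(n,p,\varepsilon)$ with $n\to\infty$ and $n\ge(C_*+\delta)p^2$. Since $\Lambda_{n,p}$ is nondecreasing in $p$, we may enlarge $p$ so that
$$p^2/n\to\gamma=1/(C_*+\delta)<4a_0.$$
Pass to a subsequence with $n\varepsilon\to t\in[0,\infty]$, and put $a=\gamma\kappa/4$.

By rescaling, the compression to $L^2(0,a)$ of the multiplier $1/(k^2+M^2)$ has norm $\lambda(aM)/M^2$. The symbols below are positive mixtures of such multipliers, and we bound their norms by the triangle inequality.

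*Case $t<\infty$.* Here $\varepsilon\to0$ and $T/n\to D(t)/2$, where $D(0)=1$. Take $G_n=\varepsilon W$. Then
$$G_n(\xi)\to2\int_0^\infty\frac{\beta}{1-c\xi}\,du$$
uniformly on $[0,1]$, because the integrands are bounded by $4u/\sinh2u$ and are equicontinuous away from $u=0$.

By (2.3), Proposition 2.2, and the inequality $a<a_0\kappa$,
$$\lim\frac{\Lambda_{n,p}}n\le\frac{2\sigma}t\int_0^\infty\beta\,\frac{\lambda(aM)}{M^2}\,du<\frac{\sigma}{2t}\int_0^\infty\beta\,\frac{1-\alpha+\alpha\kappa M}{M^2}\,du,$$
where the second step uses Lemma A.4(a). For $t>0$, Lemma A.5 shows that the right side equals
$$\frac12\Big\{(1-\alpha)\frac{\arcsin^2\rho}t+\alpha(2-\kappa)\Big\}\le\frac{D(t)}2 .$$
For $t=0$ it equals $\frac12$, since $M=1$ and $\int\beta=1$. In either case we have a contradiction.

*Case $t=\infty$.* Put $B=\sum_j\beta(u_j)$, and let $\nu_n$ be the probability measure with mass $\beta(u_j)/B$ at $M=\tanh u_j$. We have $B\asymp1/\varepsilon$ for $\varepsilon\le1$ and $B\asymp\varepsilon e^{-\varepsilon/2}$ for $\varepsilon\ge1$. Since $\beta(u)/\tanh^2u$ is bounded, $M^{-2}$ is uniformly integrable under the $\nu_n$.

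Along a subsequence, $\nu_n$ therefore converges weakly to a probability measure $\nu$ on $(0,1]$, and
$$\frac{W(\xi)}B\to\int\frac{d\nu(M)}{1-(1-M^2)\xi}$$
uniformly on $[0,1]$. Here $a=\gamma/2<2a_0<\pi/2$. Proposition 2.2 and Lemma A.4(b) give
$$\lim\frac{\Lambda_{n,p}-V}B\le\int\frac{\lambda(aM)}{M^2}\,d\nu<\int\frac{d\nu}{M(1+M)}.\tag{A.9}$$

On the other hand, differentiating the first product in (2.2) at $\omega=0$ gives
$$\sum_{j\ge1}\varphi_j-V=\sum_{j\ge1}2u_j(1-\tanh u_j)=B\int\frac{d\nu_n}{M(1+M)}.$$
Also $0\le\sum_{j\ge1}\varphi_j-T\le n^{-1}\sum_{j\ge1}j\varphi_j$. The last sum is $O(\varepsilon^{-2})$ for $\varepsilon\le1$ and $O(\varepsilon e^{-\varepsilon})$ for $\varepsilon\ge1$, so this difference is $o(B)$. Thus $(T-V)/B$ tends to the right side of (A.9), contradicting $\Lambda_{n,p}\ge T$. ∎

### A.4. Proof of Proposition 3.1 and of (1.1)

Let $h=\sqrt{2/\theta}$, and let $Z$ be standard normal. Represent the observation $f(x_j)$ by $e^{ihx_jZ}$ and the observation $f^{(k)}(0)$ by $(ihZ)^k$. Then $R$ is the Gram matrix of these functions. Differentiating the $N(0,h^2)$ density shows that $-\theta\,dR/d\theta$ is the matrix of the form
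$$\mathcal B(P)=\tfrac12E\{(Z^2-1)|P(Z)|^2\}$$
on their span. So $nT$ is the trace of $\mathcal B$ on that span.

If $f(x)=g(hx)$, the data define the functional $P\mapsto g(-i\,d/dZ)P|_{Z=0}$ on the span. Its squared norm is $Q$, which we write as $\|g\|_h^2$. The quantity $\Lambda Q$ is the value of $\mathcal B$ at its Riesz representer.

For derivatives at zero, the span consists of the polynomials of degree less than $n$, whatever $h$ is. Denote the resulting norm by $\|g\|_0$. The form $\mathcal B$ takes the value $k$ at the $k$th normalized Hermite polynomial. This proves (a).

For distinct points, use as a basis the divided differences of $x\mapsto e^{ihxZ}$ of orders $k=0,\dots,n-1$, multiplied by $k!/h^k$. As $h\to0$, they converge to $(iZ)^k$ locally uniformly in $\mathbb C$, and they are bounded by $|Z|^k$ on $\mathbb R$. So their Gram matrix, the matrix of $\mathcal B$, and the data functionals all converge. In particular, the quadratic forms $g\mapsto Q$ and $g\mapsto\Lambda Q$ converge to those for derivatives at zero. This proves (b).

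The same change of basis gives $|R|\sim Ch^{n(n-1)}$ with $C>0$. If $f$ has leading term $c_px^p$, then
$$Q=h^{-2p}\|h^pf(\cdot/h)\|_h^2\sim h^{-2p}c_p^2\|x^p\|_0^2 .$$
These two relations give (1.1), also for derivatives at zero.

For (c), use (b) to choose ranges on the regular grid so large that $n\varepsilon\to0$ and $|\Lambda_{n,p}-\Lambda^0_{n,p}|\le1$. Apply (2.3) and Proposition 2.2 with $t=0$ and $G_n=\varepsilon W$, as in section A.3. The limiting symbol is $2/(1+k^2)$, so $\Lambda_{n,p}/n\to2\lambda(\gamma/4)$. ∎

### A.5. Proof of Theorem 3.2

Let $p'=\lfloor\sqrt{n/(C_*-\delta)}\rfloor$, so that $p'\le p$ and $p'^2/n\to1/(C_*-\delta)>4a_0$. By Proposition 3.1(c) and Lemma A.4,
$$\Lambda^0_{n,p}\ge\Lambda^0_{n,p'}>\frac{n-1}2$$
for all large $n$. Fix such an $n$. Choose a real polynomial $g$ of degree at most $p$ for which $\Lambda>(n-1)/2$ with derivative data at $h=1$. This condition is open, so we may assume that $g$ has degree exactly $p$ and that $g(0)\ne0$.

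For derivatives at zero, take $f=g$. Then $L_n'(2)<0$. Also $L_n(0+)=-\infty$, because $Q$ has a positive limit and $|R|\to\infty$ as $\theta\to0$.

For distinct points, take $f(x)=g(h_*x)$ and $\theta_*=2/h_*^2$, with $h_*$ small. By section A.4, $L_n'(\theta_*)<0$. As $h_*\to0$, we have $Q(\theta_*)\to\|g\|_0^2$ and $|R(\theta_*)|\to0$, so $L_n(\theta_*)\to\infty$. Meanwhile
$$2L_n(0+)=-n\log\sum_jg(h_*x_j)^2$$
stays bounded. Hence $L_n(\theta_*)>L_n(0+)$ for small $h_*$.

In both cases $L_n$ has an interior local maximum. It is strict because $L_n$ is real analytic and not constant. Finally, $L_n(\theta)\to\infty$ by (1.1), since $n\ge2p+2$. ∎

### A.6. Proof of Proposition 3.4

Expanding in the Hermite polynomials $\mathrm{He}_k$ gives
$$\langle x^p,x^{p-2}\rangle_0=-\sum_{k<n}\frac{\mathrm{He}_k^{(p)}(0)\,\mathrm{He}_k^{(p-2)}(0)}{k!}>0,$$
because the nonzero coefficients of $\mathrm{He}_k$ alternate in sign. So there is $b>0$ for which $g=x^p-bx^{p-2}$ satisfies $\|g\|_0<\|x^p\|_0$.

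Put $h=\sqrt{b/A}$ and $\theta_*=2/h^2$, so that $f(x)=h^{-p}g(hx)$. Since $n(n-1)=2np$, section A.4 shows that $L_n(\infty)$ is finite and independent of $A$. It also shows that, as $A\to\infty$,
$$L_n(\theta_*)-L_n(\infty)\to n\log\frac{\|x^p\|_0}{\|g\|_0}>0 .$$
At the same time $L_n(0+)=-\frac n2\log\boldsymbol z^T\boldsymbol z\to-\infty$. For large $A$, the value $L_n(\theta_*)$ therefore exceeds both endpoint limits, and the supremum is attained. ∎
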